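# Self-Organized Supercriticality in All Bounded-Degree Reciprocal Networks of Stochastic Spiking Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costa, Brochini and Kinouchi proposed that stochastic spiking neurons with multiplicative dynamic gains are supercritical for every finite recovery time $\tau$. Their evidence came from mean-field theory and from simulations of the complete graph. We prove this supercriticality on every connected network with reciprocal excitatory synapses, bounded degree and weights in a fixed positive interval. As in their study, we take a memoryless membrane potential, no external input and zero threshold. The coupling may be arbitrarily weak, and the network may be a line. If the initial gains are bounded below, avalanches that remain local have a stretched exponential bound on their size tail. With probability bounded away from zero, a single spike starts a dragon king instead. On $N$ neurons, a dragon king lasts at least $e^{cN}$ steps, apart from an exponentially small probability. On an infinite network with $\tau\ge2$, it makes every neuron fire forever at the exact rate $\ln(1+1/\tau)/\ln(1+\tau)$. A finite network that is reseeded whenever it falls silent needs exponentially few seeds per unit time, whatever its positive initial gains.

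## 1. Introduction

An excitatory network with fixed parameters usually has a silent phase and an active phase. Avalanches with power law statistics appear at the boundary between them, and their observation in cortical tissue [1] raised the question of how a network could find that boundary. Depressing synapses [2,3] and dynamic neuronal gains [4] are two of the proposed mechanisms.

Costa, Brochini and Kinouchi [5] introduced a gain dynamics with one parameter, the recovery time $\tau$. They argued that a finite $\tau$, the only biologically admissible kind, always leaves the network on the active side. They named this self-organized supercriticality (SOSC) and linked it to very large "dragon king" avalanches and to epilepsy.

Their argument, like the later analyses [6,7], is a mean-field one. A real neuron has a number of synapses that does not grow with the network, and lattices were left as a subject for further work in [6]. There are good reasons to doubt SOSC on such networks. An avalanche depletes the neurons around it, and it may die long before they recover. For the saturating gains of [4], this does happen on the line (Section 4.4).

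Rigorous results on related processes need strong transmission or hubs. The contact process lives exponentially long on all connected bounded-degree graphs if its infection rate exceeds the critical value of the line [8]. Epidemics with temporary immunity survive on $\mathbb Z^2$ for any rate of immunity loss, provided that the epidemic with permanent immunity is supercritical [9]. For suitable rates they also live exponentially long on sparse random graphs [10]. The contact process has no subcritical phase on power law random graphs, because of their hubs [11]. None of these results applies here. In particular, the monotonicity used in [8] is lost, since an extra spike lowers a gain and can suppress later spikes.

Here we prove that SOSC holds on every connected reciprocal network of bounded degree, for every finite $\tau>1$ and for weights in any fixed positive interval. We work in the case $\mu=I=V_T=0$ for which SOSC was proposed. First, we show that a spike at one end of a shortest path is almost always followed by a spike at the other end. We deduce that, for initial gains bounded below, an avalanche is either small or a dragon king of exponentially long duration (Theorem 1). Then we find the exact firing rate on infinite networks for $\tau\geq2$ (Theorem 2), and we treat the reseeding protocol used in simulations (Theorem 3). We know of no earlier rigorous result for this model on a sparse network, even on the line.

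## 2. The model

A *network* is a connected undirected graph with degrees at most $\Delta$, where $\Delta\ge2$. Its vertex set $\mathcal N$ consists of $N\le\infty$ neurons, and $d$ is the graph distance. If $i$ and $j$ are neighbours, the weights $W_{ij}$ and $W_{ji}$ lie in $[w,W]$, with $w>0$. They need not be equal. All other weights vanish.

The neurons are those of [5,12], with $\mu=I=V_T=0$. We write $X_i[t]=1$ if neuron $i$ fires at time $t$, and $X_i[t]=0$ otherwise. At time $0$ only the *seed* $o$ fires. Let $U_i[t]$ be independent and uniform on $(0,1)$, and let $\Phi(x)=x/(1+x)$. For $t\ge1$,

$$V_i[t]=(1-X_i[t-1])\sum_jW_{ij}X_j[t-1],\qquad p_i[t]=\Phi(\Gamma_i[t]V_i[t]),\tag{1}$$

and $i$ fires if and only if $U_i[t]\le p_i[t]$. The gains are positive and evolve as

$$\Gamma_i[t+1]=\begin{cases}\alpha\,\Gamma_i[t]&\text{if }X_i[t]=0,\\ \beta\,\Gamma_i[t]&\text{if }X_i[t]=1.\end{cases}\tag{2}$$

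We allow any $\alpha>1>\beta>0$. The rule of [5] is $\alpha=1+1/\tau$, $\beta=1/\tau$, with $\tau>1$.

Define $\kappa>1$ by $\beta=\alpha^{1-\kappa}$. If $n_i[t]$ counts the spikes of $i$ before time $t$, then

$$\Gamma_i[t]=\Gamma_i[0]\,\alpha^{\,t-\kappa n_i[t]},\tag{3}$$

as for the intensity of a self-correcting point process [13].

A neuron is *stimulated* at time $t$ if it was silent at $t-1$ and one of its neighbours fired at $t-1$. Only stimulated neurons can fire at times $t\geq1$. So no neuron fires twice in a row, and $i$ cannot fire before time $d(o,i)$. With $B=\Delta W$ and $\phi(x)=\Phi(wx)$, we have

$$p_i[t]\le B\,\Gamma_i[t],\qquad\qquad p_i[t]\ge\phi(\Gamma_i[t])\ \text{ if $i$ is stimulated.}\tag{4}$$

Let $m\ge1$ be an integer such that $\Gamma_i[1]\ge\alpha^{1-m}$ for all $i$. Any positive lower bound on the initial gains provides such an $m$. No upper bound is assumed. For $t\geq1$,

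$$\Gamma_i[t]\ge\alpha^{t-m}\quad\text{if $i$ has not fired during }[1,t).\tag{5}$$

The *duration* $D\le\infty$ of the avalanche is the first time with no spike. Its *size* $S$ is the total number of spikes, and its *range* $\mathcal R$ is the set of neurons that ever fire. The range is connected, and $D\le S\le|\mathcal R|D$. The avalanche is *local* if $\mathcal R$ is finite and different from $\mathcal N$. Otherwise it is a *dragon king*.

Numbered constants and the length $L$ below depend only on $\alpha,\beta,w,W,\Delta$. The positive constants $c,C$ may change from line to line. Except in Section 4.3, they may also depend on $m$. None of them depends on the network in any other way.

## 3. Light-cone calculations

Let $\pi=(z_0,\dots,z_\ell)$ be a path with $\ell\ge1$, and let $t,t'$ be integers with

$$t\ge t'\ge m+\ell/2.\tag{6}$$

The *failure* $E(\pi,t,t')$ is the event that $z_0$ fires at time $t$, while $z_\ell$ is silent throughout $(t',t+\ell]$.

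A finite family of paths is *aligned* if the paths are edge-disjoint and there is a function $f:\mathcal N\to\mathbb Z$ that changes by at most $1$ across every edge and increases by $1$ at every step of every path. A single shortest path is aligned, with $f=d(z_0,\cdot)$.

**Lemma 1 (Transmission).** *There are $c_1>0$ and $C_1\ge1$ such that, for every aligned family and all times $t_\pi,t'_\pi$ satisfying (6),*

$$P\Big(\bigcap_\pi E(\pi,t_\pi,t'_\pi)\Big)\le\prod_\pi C_1e^{-c_1(t_\pi-t'_\pi+\ell_\pi)}.\tag{7}$$

The proof is in the Appendix. Its idea is that the trailing edge of an avalanche offers many chances to launch a new front. Each chance may be very small, but a front that gets started meets ever larger gains.

For $t'=t$, the lemma says that a spike of $z_0$ with no spike of $z_\ell$ in the next $\ell$ steps has probability at most $C_1e^{-c_1\ell}$. Thus distant neurons keep each other active. Taking instead $t'=\lceil t/2\rceil$ and applying the Borel–Cantelli lemma to each pair of neurons, we obtain:

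$$\text{almost surely, if one neuron fires infinitely often, then all do.}\tag{8}$$

Next we bound the probability that an avalanche which has spread through the network dies. If it dies, every neuron has a last spike, and every long path contains a failure in one of its two directions.

**Lemma 2 (Cost of extinction).** *There are an integer $L$ and constants $c_2,C_2>0$ such that, for every finite network, every $\mathcal B\subseteq\mathcal N$ and every $t\ge1$,*

$$P\big(D\le t,\text{ and each neuron outside $\mathcal B$ fires after time }m+L\big)\le t\,e^{C_2(|\mathcal B|+1)-c_2N}.\tag{9}$$

*Proof.* Let $\mathcal T$ be a spanning tree in which each $x\ne o$ is attached to a neighbour closer to $o$. Grow a subtree $\mathcal S$ from $\{o\}$ as follows. While some neuron is at $\mathcal T$-distance at least $L$ from $\mathcal S$, add the first $L$ edges of the tree path from $\mathcal S$ to that neuron. Along each added path, $d(o,\cdot)$ increases by $1$ at each step. If the construction stops after $q$ additions, then

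$$N\le(qL+1)\Delta^L.\tag{10}$$

Call $o$ and the endpoints of the added paths *nodes*. Cutting $\mathcal S$ at the nodes gives at most $2q$ edge-disjoint *segments*. Each has length at most $L$, their total length is $qL$, and they form a tree on the nodes.

For a node $x$, let $T_x$ be the maximum of $m+L$ and the firing times of $x$. Fix integers $t_x\ge m+L$, with strict inequality for $x\notin\mathcal B$. Let $\delta_\pi$ be the difference of these values across the segment $\pi$.

Discard the segments whose two ends both have the value $m+L$. There are at most $|\mathcal B|$ of them, since a segment is determined by its end farther from $o$. Orient each remaining segment from an end with the larger value, $t_\pi$, to the other end, whose value is $t'_\pi$. Then (6) holds, and the event $\{T_x=t_x\text{ for all }x\}$ implies every failure $E(\pi,t_\pi,t'_\pi)$.

The segments pointing away from $o$ are aligned by $f=d(o,\cdot)$, and the others by $f=-d(o,\cdot)$. We apply Lemma 1 to both families and take the geometric mean of the two bounds. Restoring the discarded segments gives

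$$P(T_x=t_x\text{ for all }x)\le e^{c_1L|\mathcal B|/2}\,C_1^{\,q}\,e^{-c_1qL/2}\prod_\pi e^{-c_1|\delta_\pi|/2}.$$

The values $t_x$ are determined by $t_o$ and the differences $\delta_\pi$. When $D\le t$, there are at most $t$ possible values of $T_o$. With $\Sigma=\sum_{\delta\in\mathbb Z}e^{-c_1|\delta|/2}$, the probability in (9) is therefore at most

$$t\,e^{c_1L|\mathcal B|/2}\big(C_1\Sigma^2e^{-c_1L/2}\big)^q.$$

Choose $L$ so that $C_1\Sigma^2\le e^{c_1L/4}$. Then (10) gives (9), with $c_2=c_1\Delta^{-L}/4$. ∎

If $\mathcal R=\mathcal N$, every neuron farther than $m+L$ from the seed fires after time $m+L$. Taking for $\mathcal B$ the ball of that radius, we get

$$P(\mathcal R=\mathcal N,\ D\le t)\le t\,e^{C_3\Delta^m-c_2N}.\tag{11}$$

## 4. Results

### 4.1. Self-organized supercriticality from a single spike

**Theorem 1.** *For every $\alpha>1>\beta>0$, $0<w\le W$, $\Delta$ and $m$, there are $c,C>0$ such that the following hold for every network and every seed.*

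*(a) Local avalanches are small. For all $r,s\ge0$,*

$$P(\text{local},\ |\mathcal R|+D\ge r)\le Ce^{-cr},\qquad P(\text{local},\ S\ge s)\le Ce^{-c\sqrt s}.$$

*(b) The avalanche is a dragon king with probability at least $c$.*

*(c) If $N<\infty$, then $P(\text{dragon king},\ D\le e^{cN})\le Ce^{-cN}$.*

Since $S\ge D$, the size distribution on a finite network has a gap:

$$P(s\le S\le e^{cN})\le Ce^{-c\sqrt s}+Ce^{-cN}.\tag{12}$$

#### 4.1.1. Local avalanches: proof of (a)

By (8), a local avalanche has finite duration almost surely. Fix a finite connected set $R\ne\mathcal N$ containing $o$, with $|R|=n$. Let $\partial R$ be the nonempty set of neurons outside $R$ that have a neighbour in $R$. We first show that

$$P(\mathcal R=R,\ D=t)\le Ce^{-c_3(n+t)}.\tag{13}$$

On the event $\mathcal R=R$, the process coincides with the process on the subnetwork induced by $R$, built from the same uniform variables. By (11), the probability in (13) is at most $Cte^{-c_2n}$. This proves (13) when $t<\max(2n,2m+2)$.

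For larger $t$, fix $x\in\partial R$. Some $y\in R$ fires at time $t-1$, while $x$ never fires, and $d(y,x)\le n$. Apply Lemma 1 to a shortest path from $y$ to $x$, with the times $t-1$ and $m+n$. Summing over $y$ gives the bound

$$nC_1e^{-c_1(t-1-m-n)}\le Cte^{-c_1t/2},$$

which completes the proof of (13).

The number of sets $R$ may grow faster than $e^{c_3n}$, so we also use the boundary. If $\mathcal R=R$, each $x\in\partial R$ is stimulated for a first time and fails to fire then. That time is at least $d(o,x)$, and it is known one step in advance. By (4) and (5), the conditional probability that $x$ does not fire is at most $q_x=1-\phi(\alpha^{d(o,x)-m})$. Neurons update independently given the past, so successive conditioning gives

$$P(\mathcal R=R)\le\prod_{x\in\partial R}q_x.$$

Let $p=e^{-c_3/4}$. Outside a ball of bounded radius about $o$, we have $q_x\le(1-p)^2$. Hence $P(\mathcal R=R)\le C(1-p)^{2|\partial R|}$. The geometric mean of this bound and (13) gives

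$$P(\mathcal R=R,\ D=t)\le Ce^{-c_3(n+t)/4}\;p^{|R|}(1-p)^{|\partial R|}.$$

Now $p^{|R|}(1-p)^{|\partial R|}$ is the probability that $R$ is the cluster of $o$ in site percolation with parameter $p$. Its sum over $R$ is at most $1$. Summing over $R$ and $t$ with $n+t\ge r$ proves the first bound in (a). The second follows from $|\mathcal R|+D\ge2\sqrt S$. ∎

#### 4.1.2. Dragon kings: proof of (b) and (c)

Part (c) is (11) with $t=e^{c_2N/2}$.

For (b), suppose that $U_x[d(o,x)]\le\phi(\alpha^{d(o,x)-m})$ for every $x\ne o$ on a shortest path starting at $o$. By (4), (5) and induction, each such $x$ fires at time $d(o,x)$. So, if some neuron lies at distance $r$ from $o$, then

$$P(|\mathcal R|>r)\ge\varepsilon:=\prod_{k\ge1}\phi(\alpha^{k-m})>0.$$

By (a), we can fix $r$, independently of the network, with $P(\text{local},\ |\mathcal R|>r)\le\varepsilon/2$. A dragon king then has probability at least $\varepsilon/2$.

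The same induction, applied to all neurons of a finite network, gives

$$P(\mathcal R=\mathcal N)\ge\prod_{x\ne o}\phi(\alpha^{d(o,x)-m}).\tag{14}$$

If no neuron lies at distance $r$, then $N\le\Delta^r$ and (14) is bounded below. ∎

### 4.2. The case $N=\infty$: exact firing rate

An infinite avalanche could in principle travel away and leave silence behind it. This never happens.

**Theorem 2.** *Let the network be infinite, with initial gains bounded below. Almost surely, in a dragon king every neuron fires infinitely often. If $\kappa\ge2$, then moreover, for every neuron $i$,*

$$n_i[t]=t/\kappa+O(\ln t)\qquad(t\to\infty).$$

*In particular, for the rule of [5] with $\tau\ge2$, every neuron fires at the rate*

$$\rho^*=\frac{\ln(1+1/\tau)}{\ln(1+\tau)}.\tag{15}$$

#### 4.2.1. Activity returns to every neuron

A *ray* is an infinite path $z_0=o,z_1,\dots$ with $d(o,z_k)=k$. Fix a ray. For $t\ge k\ge2m$, the failure $E((z_k,\dots,z_0),t,k)$ has probability at most $C_1e^{-c_1t}$. This is summable over $k$ and $t$. So, almost surely, for all large $k$, if $z_k$ ever fires then $o$ fires after time $k$. In particular, if infinitely many neurons of the ray fire, then $o$ fires infinitely often.

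Remove the ball of radius $r$ about $o$, and let $O_r$ be the union of the infinite components that remain. The complement of $O_r$ is finite. By König's lemma applied to a spanning tree of shortest paths from $o$, each of these components contains the tail of a ray. For each $y\in O_r$, fix a self-avoiding path $y=y_0,y_1,\dots$ in $O_r$ that eventually follows a ray. Only countably many rays are used.

In a dragon king, there is a first time $\sigma>r$ at which some $y\in O_r$ fires. Choose one such $y$. For $t\ge\sigma$, let $k(t)$ be the largest index of a neuron of its path that fires at time $t$, if there is one.

As long as $k$ has strictly increased at every step since $\sigma$, the neuron $y_{k(t)+1}$ has never fired. It therefore fires at time $t+1$ with conditional probability at least $\phi(\alpha^{t+1-m})$. If $k$ increases forever, infinitely many neurons of a ray fire. Hence

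$$P(\text{dragon king, and $o$ fires finitely often})\le\sum_{t>r}\big(1-\phi(\alpha^{t-m})\big).$$

We let $r\to\infty$ and use (8). This proves the first assertion.

#### 4.2.2. Silent intervals are short

Fix $i$. For each $n$, choose a neuron at distance $\ell_n=\lceil2n/c_1\rceil$ from $i$, and a shortest path to it. Consider the failures along this path, in both directions, with $t'=t\in[2^n,2^{n+2}]$. For large $n$, their total probability is at most $2^{n+3}C_1e^{-2n}$, which is summable.

So, almost surely for large $n$, every spike of $i$ in $[2^n,2^{n+1})$ is followed by another within $2\ell_n$ steps. In a dragon king, the silent intervals of $i$ up to time $T$ thus have length $O(\ln T)$.

#### 4.2.3. The gains stay within polynomial bounds

Let $u_x[t]=\log_\alpha\Gamma_x[t]$. By (3), it remains to show that $u_i[T]=O(\ln T)$.

Let $\mathcal J$ consist of $i$ and its neighbours. By Borel–Cantelli, almost surely for all large $T$ we have $T^{-3}\le U_x[t]\le1-T^{-3}$ for $x\in\mathcal J$ and $1\le t\le T+2$. Take $M=C\ln T$ with $C$ large. By (4), for these neurons and times, $u_x[t]\ge-M$, and a stimulated neuron with $u_x[t]\ge M$ fires. For large $T$ we also have $|u_x[0]|<M$.

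Let $x,y\in\mathcal J$ be neighbours and $t\le T$. Let $s\le t$ be the last time with $u_x[s]<M$. Whenever $y$ fires at a time $r\in[s,t-2]$, the neuron $x$ fires at $r$ or at $r+1$. These spikes of $x$ are distinct, because $y$ never fires twice in a row. Therefore $n_x[t]-n_x[s]\ge n_y[t]-n_y[s]-1$, and (3) gives

$$u_x[t]\le u_y[t]+2M+\kappa.\tag{16}$$

Now suppose that $i$ fires at a time $t\in[1,T]$ with $u_i[t]\ge3M+\kappa$. Some neighbour $y$ fired at $t-1$, and so is silent at $t$. By (16), $u_y[t+1]\ge M$, so $y$ fires at $t+1$. Then $i$ fires at $t+2$, since $u_i[t+2]=u_i[t]+2-\kappa\ge M$. As $\kappa\ge2$, we have $u_i[t+2]\le u_i[t]$.

Thus, from one spike of $i$ to the next, $u_i$ cannot increase if it is at least $3M+\kappa$. In any case it grows by at most $1$ per step. The bound on silent intervals gives $-M\le u_i[T]\le O(\ln T)$. This completes the proof of Theorem 2. ∎

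### 4.3. The case of repeated seeding

In the simulations of [5], each silent instant is followed by a forced spike of a randomly chosen neuron. We choose that neuron uniformly, and the gains follow (2) throughout. Successive avalanches then inherit their gains from one another, with no fixed lower bound.

**Theorem 3.** *There are $c,C>0$, depending only on $\alpha,\beta,w,W,\Delta$, such that for every finite network and all positive initial gains, the expected number $\nu(T)$ of seeds before time $T$ satisfies*

$$\limsup_{T\to\infty}\frac{\nu(T)}{T}\le Ce^{-cN}.$$

*Proof.* We may assume that $N$ is large. The *rate* of a class of times is the upper limit of its expected number per unit time. Let $\mathcal F_t$ be the history up to time $t$, and put

$$m_*=\lfloor\tfrac13\log_\Delta N\rfloor,\qquad T_N=e^{c_2N/2}.$$

Call a time $t$ *good* if all $\Gamma_i[t+1]\ge\alpha^{1-m_*}$, and *fair* if all $\Gamma_i[t+1]\ge\alpha^{1-N}$. Given $\mathcal F_t$, an avalanche seeded at a good time is the process of Section 2 with $m=m_*$. At a fair time the same holds with $m=N$.

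*Low gains are rare.* Define $\lambda$ by $\alpha^\lambda=\Delta^{24}$, and let $\Psi_i[t]=(\alpha^{-m_*/2}/\Gamma_i[t+1])^\lambda$. If $\Psi_i[t]\ge1$, the neuron fires at $t+1$ with conditional probability at most $B\alpha^{-m_*/2}+1/N=o(1)$. In that case $\mathbb E(\Psi_i[t+1]\mid\mathcal F_t)\le\Psi_i[t]/2$. Otherwise $\Psi_i[t+1]\le\beta^{-\lambda}$. Hence

$$\mathbb E(\Psi_i[t+s]\mid\mathcal F_t)\le2^{-s}\Psi_i[t]+2\beta^{-\lambda}.$$

At a time that is not fair, some $\Psi_i$ exceeds $e^N$. By Markov's inequality, such times have rate at most $Ce^{-cN}$. At a fair time all $\Psi_i\le\Delta^{24N}$, and at a time that is not good some $\Psi_i\ge\Delta^{-36}N^4$. So a union bound gives

$$P\big(\text{all times in }[t+N^2,t+2N^2]\text{ are good}\mid\mathcal F_t\big)\ge\tfrac12\quad\text{if $t$ is fair.}\tag{17}$$

*Good seeds are rare.* Take $m=m_*$ in (14). The $O(N^{2/3})$ neurons within distance $2m_*$ of the seed each contribute a factor $e^{-O(\ln N)}$. Every other neuron contributes $1-o(1)$. Together with (11), this gives

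$$P(D>T_N)\ge e^{-o(N)}-e^{o(N)-c_2N/2}\ge e^{-c_2N/4}.$$

Avalanches longer than $T_N$ have rate at most $1/T_N$. So good seeds have rate at most $e^{-c_2N/4}$.

*Seeds with $D\ge N^2$ are rare.* Take $m=N$. If $D\ge N^2$ and some neuron is silent after time $N+L$, then a failure with $t=N^2-1$ and $t'=2N$ occurs between some pair of neurons. By Lemma 1, this has probability at most $Ce^{-cN}$. Lemma 2 with $\mathcal B=\emptyset$ covers the other case, and we get $P(N^2\le D\le T_N)\le Ce^{-cN}$ for a fair seed. Adding the seeds that are not fair and those with $D>T_N$, we see that seeds with $D\ge N^2$ have rate at most $Ce^{-cN}$.

Finally, call a seed *marked* if it is good or has $D\ge N^2$. Suppose that $t$ is a fair seed and that the event in (17) occurs. Either the window in (17) contains a seed, which is good, or the last seed before the window has $D\ge N^2$. In both cases $[t,t+2N^2]$ contains a marked seed. So the rate of fair seeds is at most $2(2N^2+1)$ times the rate of marked seeds. ∎

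### 4.4. The case of saturating gains

The rule (2) was introduced in [5] as a simplification of the rule

$$\Gamma_i[t+1]=\Gamma_i[t]+\frac1\tau(A-\Gamma_i[t])-u\,\Gamma_i[t]X_i[t].\tag{18}$$

Mean-field theory predicts an active state for (18) at every finite $\tau$, once the ceiling $A$ is above the critical gain [6]. On sparse networks the two rules behave differently.

**Proposition 4.** *Let $\Delta=2$, and replace (2) by (18) with $u=1$, $\tau\ge1$ and initial gains in $[0,A]$. For any $A$, if $\tau>4WA(1+2WA)$, the expected activity decays exponentially in time, uniformly in $N$.*

*Proof.* The gains stay in $[0,A]$. A neuron that fires at a time $t\ge1$ has a neighbour that fired at $t-1$. At time $t+1$, that neighbour has gain at most $2A/\tau$, so it fires with probability at most $4WA/\tau$. The other neighbour, if any, fires with probability at most $\Phi(2WA)$. So each step multiplies the expected number of spikes by at most $\Phi(2WA)+4WA/\tau<1$. ∎

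## 5. Discussion

On the networks considered here, the multiplicative gain rule removes the absorbing phase transition. No positive coupling is subcritical, and none is critical, since Theorem 1(a) excludes a power law tail. In this sense SOSC does not depend on the mean-field approximation, and it holds even in one dimension. Proposition 4 shows that the form of the recovery matters.

Theorem 1 is uniform over graphs and weights. It therefore survives averaging over any disorder that respects our bounds. Rare regions cannot produce the power law avalanches associated with Griffiths phases [14]. This agrees with the finding of Pretel *et al.* [15], in a different model, that homeostasis counteracts structural heterogeneity.

For large $\tau$, the rate (15) is close to $1/(\tau\ln\tau)$, whereas the mean-field value in [5] is $1/\tau$. The mean-field closure neglects the correlation between a neuron's gain and its own spikes. The value (15) can be guessed from the elementary identity (3). The content of Theorem 2 is that the network, with no input, supplies every neuron with enough stimulation to attain it.

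The results have limits. Our constants deteriorate quickly as $\tau$ or $\Delta$ grows, so approximate power laws over many decades remain possible. The complete graph is not covered, because its degree is unbounded. The degree bound cannot simply be dropped. In a star seeded at the hub, the hub must fire at every second step, so $P(D>2k)\le NW\Gamma_o[0](\alpha\beta)^k$ for $k\geq1$. For $\kappa>2$, the duration is then of order at most $\ln N$. Our proofs also use reciprocity, and they do not cover general directed networks or inhibition. We do not address the oscillations reported in [5].

## 6. Materials and Methods

All results are analytic. The proofs of Theorems 1–3 use the firing function only through (4) and $\Phi(0)=0$. They therefore also apply to the linear saturating function of [4].

Several ingredients are classical. The sum over last firing times in Lemma 2 is a Peierls argument. Dividing a graph into pieces that sustain one another is an idea used for the contact process in [8,11]. Counting connected sets by their percolation weights is standard [16]. The use of Hölder's inequality for overlapping paths in the Appendix is a sequential form of Finner's inequality [17].

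## 7. Conclusion

Costa, Brochini and Kinouchi proposed that a finite recovery time makes a neuronal network supercritical. For their multiplicative rule, with $\mu=I=V_T=0$, this is true on every connected reciprocal network with bounded degree and weights bounded above and away from zero. Finite networks produce dragon kings of exponentially long duration. In infinite networks, one spike can keep every neuron active forever. It remains to find which directed networks share this behaviour, and at what size the dragon kings first appear when $\tau$ is large.

## Appendix A. Proof of the transmission lemma

### A.1. Echoes

We first show that a spike has a fixed chance of being returned by the neighbour that caused it.

**Lemma A.** *There is $c_0>0$ such that, for every finite set $Q$ of pairs $(i,s)$ with $s\ge2$,*

$$P\big(X_i[s]=1\text{ and }X_i[s+2]=0\text{ for all }(i,s)\in Q\big)\le e^{-c_0|Q|}.$$

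*Proof.* Let $\delta=\phi(\alpha\beta/(2B))$. Let $\mathcal E(i,s)$ be the event that $U_i[s]\ge1/2$ and $U_i[s+2]\le\delta$, and that $U_y[s-1]\ge1/2$ and $U_y[s+1]\le\delta$ for all neighbours $y$ of $i$. Its probability is at least $(\delta/2)^{\Delta+1}$.

Suppose that $\mathcal E(i,s)$ holds and that $i$ fires at $s$. Some neighbour $y$ fired at $s-1\ge1$, so $\Gamma_y[s-1]\ge1/(2B)$ by (4). This neighbour is silent at $s$. At $s+1$ it is stimulated and has gain at least $\alpha\beta/(2B)$, so it fires. For the same reason, $i$ fires at $s+2$.

Hence none of the events $\mathcal E(i,s)$, with $(i,s)\in Q$, can occur on the event in the lemma. Two of them use disjoint sets of uniform variables unless their neurons are within distance $2$ and their times within $3$. So at least $|Q|/(7(\Delta^2+1))$ of them are independent. ∎

### A.2. Sweeps and heights

Fix one path $\pi=(z_0,\dots,z_\ell)$ and its times $t,t'$. Put $K=2\kappa+2$. A constant $g\in(0,1]$ will be chosen in A.4.

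For an integer $v\le t$, *sweep* $v$ consists of the pairs $(z_k,v+k)$ with $0\le k\le\ell$ and $v+k\ge1$. We call such a pair the *step* $(v,k)$. A sweep is the trajectory of a front that moves along $\pi$ at unit speed. The sweeps with $t'-\ell<v\le t$ are *central*. Their number is

$$n_\pi=t-t'+\ell.$$

Suppose that $z_k$ fires at a time $s\ge1$. Its *recovery date* is the least integer $r\ge s$ with $\Gamma_{z_k}[s+1]\ge g\alpha^{s+1-r}$. The *height* of the spike is $2r-k$. Let $H_v$ be the maximum of $2t'-\ell$ and the heights of all spikes in the sweeps before $v$. By (6), $H_v\ge2m$. The *excess* of the step $(v,k)$ is the integer

$$j=2v+k-H_v.$$

Within a sweep, the excess increases by $1$ at each step. We need three facts about a step with excess $j$.

**(i) The gain is at least $g\alpha^{j/2}$.** If the previous spike of $z_k$ at a positive time had recovery date $r$, the gain is at least $g\alpha^{v+k-r}$, and $2r-k\le H_v$. If there was no such spike, use (5) and $H_v\ge2m$.

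**(ii) If $j\ge3$, then $z_k$ was silent at time $v+k-1$.** That time is positive, and a spike then would give $H_v\ge2v+k-2$.

**(iii) If $z_k$ fires with gain at least $g\alpha^a$, the height of the spike lies between $H_v+j$ and $H_v+\max(j,\,j+K-2a)$.** Indeed, with $s=v+k$ we have $s\le r\le\max(s,\,s+\kappa-a+1)$ and $2s-k=H_v+j$.

A spike is *weak* if $j\le1$ and its gain is less than $g\alpha^{(j+K)/2}$. A step is *live* if $j\ge3$, $k\ge1$ and the preceding step of the same sweep was a spike. A *stop* is a live step at which the neuron does not fire. The *cost* of sweep $v$ is

$$Z_v=(\text{number of its weak spikes})+(\text{sum of the excesses of its stops}).$$

Assume now that the failure $E(\pi,t,t')$ occurs. A step $(v,\ell)$ with positive excess has its time in $(t',t+\ell]$, so it is not a spike. Therefore every run of consecutive spikes with excess at least $2$ in a sweep ends in a stop.

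Let $J_v=H_{v+1}-H_v$. By (i) and (iii), every spike has height at most $H_v+\max(j,K)$. So $J_v\le KZ_v$ whenever $Z_v>0$.

If $Z_v=0$, all spikes of the sweep have $j\le1$ and are not weak. By (iii), $J_v=1$ if the sweep has a spike with excess $1$, and $J_v=0$ otherwise. Call the sweep *flat* if $Z_v=0$ and $J_v=1$. Flat sweeps are central, since the other sweeps have no step with positive excess.

The spike of $z_0$ at time $t$ gives $H_{t+1}\ge2t$. So, on the failure,

$$\sum_vJ_v\ge2t-2t'+\ell\ge n_\pi,\qquad\qquad J_v\le KZ_v\ \text{ unless $v$ is flat.}\tag{A1}$$

Now take an aligned family of $b\ge1$ paths. Let $E$ be the intersection of their failures, let $n=\sum_\pi n_\pi$, and let $Z$ be the total cost of all their sweeps. The paths are edge-disjoint, so each neuron lies on at most $\Delta$ of them.

### A.3. A small cost is unlikely

Let $0<\eta\le1/6$, and suppose that $E$ occurs with $Z\le\eta n/K$. By (A1), the increments of the non-flat sweeps add up to at most $\eta n$. So at least $(1-\eta)n$ of the $n$ central sweeps are flat.

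We record the set of non-flat central sweeps, their increments, and, for each path, the total increment before its first central sweep. The set has at most $\eta n$ elements, so there are at most $\eta^{-\eta n}(1+\eta)^n$ choices for it. The increments are at most $2n$ nonnegative integers with sum at most $\eta n$, so there are at most $\eta^{-\eta n}(1-\eta)^{-2n}$ choices for them. Fix $\eta$ so small that the number of records is at most $e^{c_0n/(4\Delta)}$. This choice does not involve $g$.

A record determines $H_v$ for all central sweeps. Suppose that the sweeps $v,v+1,v+2$ of a path are all flat, and put $k=H_v-2v+1$. Then $z_k$ fires at time $v+k\ge2$. The step $(v+2,k)$ has excess $3$ and lies in a flat sweep, so $z_k$ does not fire at time $v+k+2$.

There are at least $n-2b-3\eta n\ge n/2-2b$ such triples. Each pair (neuron, time) comes from at most $\Delta$ of them. Thus each record specifies a deterministic set $Q$ as in Lemma A, with $|Q|\ge(n/2-2b)/\Delta$. Summing over the records,

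$$P(E,\ Z\le\eta n/K)\le e^{2c_0b/\Delta}\,e^{-c_0n/(4\Delta)}.\tag{A2}$$

### A.4. A large cost is unlikely

Only finitely many uniform variables affect the paths up to the times considered. We reveal the variables $U_i[s]$ in increasing order of $s-f(i)$, breaking ties by increasing $s$ and then arbitrarily.

If $y$ is $i$ or a neighbour of $i$, then $(y,s-1)$ precedes $(i,s)$, because $|f(y)-f(i)|\le1$. By induction, $\Gamma_i[s]$ and $p_i[s]$ are known before $U_i[s]$ is revealed. So $p_i[s]$ is still the conditional firing probability in this order.

For each path, the steps are revealed sweep by sweep, and in increasing $k$ within a sweep. The excess of a step, and whether it is live, are therefore known in advance.

By (i), (ii) and (4), a live step with excess $j$ is a spike with conditional probability at least $\phi_j:=\phi(g\alpha^{j/2})$. For $j\ge3$, define

$$\omega_j=\sum_{h\ge j}e^{\theta h}(1-\phi_h)\prod_{j\le h'<h}\phi_{h'}.$$

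Then

$$0<\omega_j\le1-\prod_{h\ge3}\phi_h+\sum_{h\ge3}(e^{\theta h}-1)(1-\phi_h).$$

Since $1-\phi_h$ decays exponentially, the infinite product is positive, and the last sum tends to $0$ with $\theta$. Given $g$, we fix $\theta\in(0,1]$ so that all $\omega_j\le1$. Note that

$$\omega_j=\phi_j\,\omega_{j+1}+(1-\phi_j)e^{\theta j}.\tag{A3}$$

We attach a factor $\xi$ to each step of each path.

- If $j\le1$, let $\xi=\exp\big(\theta\,\mathbf 1\{\text{weak spike}\}-2\theta Bg\alpha^{(j+K)/2}\big)$.
- If $j\ge2$ and the step is not live, let $\xi=\omega_{j+1}$ for a spike, and $\xi=1$ otherwise.
- If the step is live, let $\xi=\omega_{j+1}/\omega_j$ for a spike, and $\xi=e^{\theta j}/\omega_j$ for a stop.

Each factor has conditional mean at most $1$. In the first case, a weak spike has probability at most $Bg\alpha^{(j+K)/2}$ by (4), and $e^\theta-1\le2\theta$. In the second case, $\xi\le1$. In the third case, we use (A3) and $\omega_{j+1}\le1\le e^{\theta j}$.

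Revealing one uniform variable determines at most $\Delta$ new factors. By Hölder's inequality, the product of their powers $\xi^{1/\Delta}$ has conditional mean at most $1$. So the product of $\xi^{1/\Delta}$ over all steps of all paths has expectation at most $1$.

On $E$, the factors of each run of spikes with excess at least $2$, together with the factor of its stop, telescope to $e^{\theta j}$, where $j$ is the excess of the stop. The product of all the factors is then

$$\prod\xi=\exp\Big(\theta Z-2\theta Bg\sum_{\text{steps with }j\le1}\alpha^{(j+K)/2}\Big).$$

The excesses within a sweep are distinct integers, so each central sweep contributes a bounded amount to the last sum. In the earlier sweep $v=t'-\ell-a$, with $a\ge0$, all excesses are at most $-2a$. So the earlier sweeps of a path contribute a bounded amount in total. As $b\le n$, the exponent is at least $\theta(Z-C_4gn)$, where $C_4$ does not depend on $g$.

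We now choose $g=\min(1,\eta/(2KC_4))$, and then $\theta$ as above. Markov's inequality gives

$$P(E,\ Z>\eta n/K)\le e^{-\theta\eta n/(2K\Delta)}.\tag{A4}$$

Adding (A2) and (A4) proves Lemma 1, with $C_1=2e^{2c_0/\Delta}$ and $c_1=\min\big(c_0/(4\Delta),\ \theta\eta/(2K\Delta)\big)$. ∎
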